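# Biclustering Below the Spectral Threshold: A Sharp Computational Limit for Random Block Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study efficient biclustering in the labeled block model of Lim, Chen and Xu, with $r$ clusters on each side and a random sign matrix as the block pattern. Consider a square matrix with clusters of size $K$, and let $I$ be half the triangular discrimination between the two label distributions. The natural candidate for the computational limit is the spectral threshold $KI=1/4$. We show that for $r$ between superpolylogarithmic and $n^{1/2-\epsilon}$, the transition occurs instead at
$$KI=(1+o(1))\,\frac{\log\log r}{\log r}.$$
Above this level, a polynomial-time algorithm recovers every cluster exactly. Below it, estimators of degree $r^{\Omega(1)}$ fail to predict even one entry of the underlying matrix, also when they know the pattern. For rectangular matrices the gain over the spectral threshold is polynomial in $r$. The transition is caused by a vanishing fraction of the clusters, which can be found early and then reveal all the others.

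## 1. Introduction

In biclustering, a label is observed for each pair in $\mathcal F\times\mathcal G$, and its distribution depends on the hidden clusters of the two objects. Lim et al. (2015) gave a convex program for this task that accepts general labels and a general two-valued block pattern $B$. Their Theorem 2 treats a pattern of independent random signs, a model also used in collaborative filtering (Aditya et al., 2011; Xu et al., 2014). With many clusters, exhaustive search in this model needs far less data than any known efficient method. The question left by these works is how much data an efficient method really needs.

The standard prediction is the spectral, or Kesten–Stigum, threshold, at which the singular values of the signal emerge from the noise. For the symmetric stochastic block model with fewer than $\sqrt n$ clusters, low-degree lower bounds support this prediction (Chin et al., 2025).

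We show that for a random pattern it is wrong by an unbounded factor, and we find the correct threshold. A few rows of $B$ have unusually large sums. Discarding the rows of the data with small sums makes the corresponding clusters relatively large, and a semidefinite program can then extract them. These few clusters suffice to classify all columns, and the columns then classify all rows. Our second result is that low-degree estimators can do no better. For square and nearly square matrices the two results agree in the leading constant.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 gives the algorithm in full. The proofs are in Appendices A and B. The results are asymptotic, and we report no experiments.

## 2. Related Work

For square matrices, Theorem 2 of Lim et al. (2015) requires $KI\gtrsim r\log n$. Xu et al. (2014) obtain $KI\gtrsim\log n$ for the same type of program, assuming a conjecture on the singular vectors of $B$. Luo & Gao (2024) and Even et al. (2025) prove low-degree lower bounds for biclustering at the spectral scale, up to logarithmic factors. These bounds use other priors, so they do not conflict with our algorithm. In the symmetric block model, the spectral threshold can be crossed efficiently once there are more than $\sqrt n$ clusters (Chin et al., 2025; Carpentier et al., 2025). We work below that range.

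For a single hidden clique or submatrix, message passing started from the degrees gains a constant factor over spectral methods (Deshpande & Montanari, 2015; Hajek et al., 2018). Passing to a subgraph in which the hidden set is overrepresented is an idea of Alon et al. (1998), and Dekel et al. (2014) do so using degrees. Our first step borrows this idea. We also use the Gram matrix with deleted diagonal, as in Florescu & Perkins (2016). Zurek & Chen (2024) study the recovery of large clusters among small ones by semidefinite programming.

The low-degree framework for estimation is due to Schramm & Wein (2022), and we follow the dual certificate method of Sohn & Wein (2025). For rank-one matrix estimation with a fixed prior, Li (2026) and Fu et al. (2026) prove sharp bounds at growing degree. The certificate of Fu et al. is indexed by histories, with forests as the leading terms, and ours has the same architecture. In our setting the labels are general, the number of clusters grows, and the threshold depends on the extremes of a random matrix. We control these by a leave-one-out argument, in the spirit of Abbe et al. (2020).

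## 3. Problem Setup

Let $n_1=|\mathcal F|\le n_2=|\mathcal G|=n$. Each object $v\in\mathcal F\cup\mathcal G$ has an independent uniform *type* $\sigma_v\in[r]$. The types define row clusters $C_p$ and column clusters $D_q$, with expected sizes $K=n_1/r$ and $L=n_2/r$. The pattern $B\in\{\pm1\}^{r\times r}$ has independent uniform entries, and $Y^*_{ij}=B_{\sigma_i\sigma_j}$.

Given $Y^*$, the labels $\Lambda_{ij}\in\mathcal L$ are independent, with law $\mu$ if $Y^*_{ij}=1$ and $\nu$ otherwise. The finite set $\mathcal L$ and the laws $\mu,\nu$ may depend on $n$. Define
$$\pi=\frac{\mu+\nu}2,\qquad w=\frac{\mu-\nu}{\mu+\nu},\qquad I=\mathbb E_\pi w^2=\frac12\sum_{l\in\mathcal L}\frac{(\mu(l)-\nu(l))^2}{\mu(l)+\nu(l)}.$$
Then $\Lambda_{ij}$ has law $(1+Y^*_{ij}w)\pi$. Given $Y^*$, the weights $W_{ij}=w(\Lambda_{ij})$ satisfy
$$|W_{ij}|\le1,\qquad \mathbb EW_{ij}=IY^*_{ij},\qquad \mathbb EW_{ij}^2=I+JY^*_{ij},\tag{1}$$
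where $J=\mathbb E_\pi w^3$ and $|J|\le I$.

Write the aspect ratio as $\kappa=n_2/n_1=r^k$. Throughout, $\epsilon\in(0,1/3)$ is fixed, $n\to\infty$, and
$$\frac{\log r}{\log\log n}\to\infty,\qquad r\le n^{1/2-\epsilon},\qquad k\le\frac13-\epsilon.\tag{2}$$
Constants may depend on $\epsilon$, and "with high probability" means with probability $1-o(1)$. Matrix norms are operator norms. The critical signal level is
$$\lambda^*=\frac{\log Q}{2\log r}=\frac k2+\frac{\log\log r}{\log r},\qquad\text{where } Q=\kappa\log^2r.$$

A function $f(\Lambda)$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ labels. This includes every polynomial of degree $d$ in any numerical encoding of the labels.

## 4. Algorithm and Main Results

The algorithm keeps a set $T$ of rows with large sums. It forms their normalized Gram matrix $M$ with the diagonal deleted, and solves
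$$\min_Z\ \|Z-M\|\qquad\text{s.t.}\quad Z\succeq0,\quad Z_{ii}=1\ \ \forall i\in T.\tag{3}$$
A few clusters are read off from the solution, and the rest are found by comparing inner products. The algorithm uses $\mu,\nu,r,\epsilon$, but not $B$.

**Theorem 1.** *Assume (2) and*
$$LI\ \ge\ \frac{1+\epsilon}{1-3k}\,\lambda^*.$$
*Then Algorithm 1 runs in polynomial time and, with high probability, recovers all row clusters, all column clusters and $Y^*$ exactly.*

The converse needs a mild condition on the labels:
$$\chi:=\max\{\chi^2(\mu\|\nu),\chi^2(\nu\|\mu)\}\le r^\epsilon I.\tag{4}$$
It holds whenever $\log(\mu/\nu)$ is bounded by a constant.

**Theorem 2.** *Assume (2), (4) and $LI\le(1-\epsilon)\lambda^*$. With high probability, $B$ has the following property. For all distinct objects $u,v$, all $X\in\mathbb R^{r\times r}$ and all $f$ of degree at most $r^{\epsilon/10}$,*
$$\big|\mathbb E[f(\Lambda)X_{\sigma_u\sigma_v}\mid B]\big|\ \le\ Q^{\epsilon/100}\,\frac{\|X\|}{r}\ \mathbb E[f(\Lambda)^2\mid B]^{1/2}.$$

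Both $f$ and $X$ may depend on $B$. With high probability $\|B\|\le3\sqrt r$, so taking $X=B$ gives
$$\mathbb E[(f(\Lambda)-Y^*_{ij})^2\mid B]\ge1-r^{-0.99}.$$
The constant estimator $0$ has error $1$. Taking $X$ to be the identity shows, in the same way, that $f$ explains a vanishing fraction of the variance of $\mathbf 1\{\sigma_u=\sigma_v\}$.

**Corollary 3.** *Assume (2), (4) and $\kappa=r^{o(1)}$. Exact recovery is possible in polynomial time if $LI\ge(1+\epsilon)\lambda^*$. If $LI\le(1-\epsilon)\lambda^*$, every estimator of $Y^*_{ij}$ of degree at most $r^{\epsilon/10}$ has mean squared error at least $1-o(1)$. For square matrices, $\lambda^*=\log\log r/\log r$.*

### 4.1. Origin of the Threshold

The following calculation is only a guide to the proofs. Suppose $\lambda=LI$ is small. A cluster is visible in the spectrum of a Gram matrix when
$$\frac{(\text{cluster size})^2\,nI^2}{\text{number of rows}}\gg1.$$
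For the full matrix this ratio is $\lambda^2/\kappa$.

The normalized sum of a row in $C_p$ is approximately normal, with variance $1$ and mean $\sqrt{\lambda/r}\sum_qB_{pq}$. The largest of these means is about $a=\sqrt{2\lambda\log r}$. Keeping the rows whose sum exceeds $2a$ retains a fraction $e^{-2a^2}$ of all rows, but a fraction $e^{-a^2/2}$ of the extreme cluster. The ratio is therefore multiplied by $e^{a^2}=r^{2\lambda}$. Solving $\lambda^2r^{2\lambda}=\kappa$ gives $\lambda\approx\lambda^*$.

### 4.2. Spectral and Statistical Thresholds

The top singular value of the signal $IY^*$ is about $2I\sqrt{KLr}$. The usual level for a signal to appear in the spectrum is $\sqrt I(n_1n_2)^{1/4}$ (Benaych-Georges & Nadakuditi, 2012). The two meet at $LI=\sqrt\kappa/4$. Theorem 1 improves on this by a factor of order $\log r/\log\log r$ for square matrices. For fixed $k\in(0,1/3)$ it improves on it by a factor of order $r^{k/2}$.

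The barrier in Theorem 2 is not statistical. By Bernstein's inequality, a sign matrix $Y$ at Hamming distance $h$ from $Y^*$ satisfies $\langle W,Y\rangle\ge\langle W,Y^*\rangle$ with probability at most $e^{-chI}$. There are at most $2^{r^2}r^{2n}$ block matrices. Exhaustive search therefore errs on a vanishing fraction of entries once $LI\gg\kappa\log r/r$ (compare Gao et al., 2016).

### 4.3. Optimal Weights

Lim et al. (2015) recommend the weight $w^{\rm MLE}=\log(\mu/\nu)$ and note that it is optimal up to a constant in a two-cluster setting. Our weight is $w=\tanh(w^{\rm MLE}/2)$. It attains the exact constant in Corollary 3, so the threshold depends on the labels only through $I$.

For example, suppose that random entries of a square $Y^*$ are revealed, each flipped with a fixed probability $\vartheta\in(0,1/2)$. This is the noise model of Xu et al. (2014). The critical number of revealed entries is
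$$(1+o(1))\,\frac{nr\log\log r}{(1-2\vartheta)^2\log r}.$$

### 4.4. One-sided Clusters and Remaining Cases

Lim et al. (2015) argue that their program clusters the rows equally well whether or not the columns form clusters. Our gain depends on the column clusters, because without them the expected row sums are far less spread out. In the square Gaussian model with row clusters only, Even et al. (2025) prove a low-degree barrier at the spectral level. Column structure thus helps before any column cluster has been found.

The exponent $1/2$ in (2) cannot be increased. In the example above, nearest-neighbor clustering succeeds when $nI^2\gtrsim\log n$ (see Xu et al., 2014). For $r\ge n^{1/2+\epsilon}$ this happens far below $\lambda^*$.

Two limitations remain. For fixed $k>0$, our bounds differ by the constant factor $1/(1-3k)$. Also, Theorem 2 concerns low-degree estimators. It is evidence for, and not a proof of, hardness for all polynomial-time algorithms.

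## 5. Implementation

Replacing each label, with probability $1-\theta$, by a fresh draw from $\pi$ turns $w$ into $\theta w$ and $I$ into $\theta^2I$. The algorithm first does this so that $LI=(1+\epsilon)\lambda^*/(1-3k)$.

Let $\eta=\eta(\epsilon)>0$ be the small constant chosen in (7) below. Split the columns into fixed sets $G_1,G_2,G_3$ of sizes $m_1=(1-2\eta)n$ and $m_2=m_3=\eta n$. Split the rows into fixed halves $F_1,F_2$. We ignore rounding. Set
$$\lambda=\frac{m_1I}r,\quad \beta=2k+\eta,\quad \gamma=\sqrt{2(1-\beta)\log r},\quad a=\gamma\sqrt\lambda,\quad b=\frac{2+2\lambda}{1+2\lambda}\,a.$$
For $h=2,3$, let $M^{(h)}_{ii'}=(m_hI^2)^{-1}\sum_{j\in G_h}W_{ij}W_{i'j}$ if $i\ne i'$, and let $M^{(h)}_{ii}=0$.

**Algorithm 1**

1. Compute $S_i=(m_1I)^{-1/2}\sum_{j\in G_1}W_{ij}$ and $T=\{i:S_i\ge b\}$.
2. Solve (3) with $M=M^{(2)}_{T\times T}$, to additive accuracy $1$. For each $i\in T$, form the candidate set $U_i=\{i'\in T:Z_{ii'}\ge1/2\}$.
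3. For each candidate $U$ with $Kr^{-1/7}\le|U|\le2K$, compute $R_i(U)=|U|^{-1}\sum_{i'\in U}M^{(3)}_{ii'}$ for all $i\in\mathcal F$. If $\max_iR_i(U)\ge0.9$, record the set $\{i:R_i(U)\ge1/2\}$.
4. Keep the distinct recorded sets $C$ for which the average of $S_i$ over $C\cap F_1$ is at least $a$. Let $t$ be their number. For each column $j$, form $x_j\in\mathbb R^t$. Its coordinate for $C$ is the average of $W_{ij}/I$ over the first $K/3$ rows of $C\cap F_2$. Put columns $j\neq j'$ together if $\langle x_j,x_{j'}\rangle\ge t(1-r^{-\eta/4})$.
5. For each row $i$, form $y_i\in\mathbb R^r$ by averaging $W_{ij}/I$ over the first $L/3$ columns of each column cluster. Put rows $i\ne i'$ together if $\langle y_i,y_{i'}\rangle\ge r/2$.
6. Give each block the sign of the sum of $W$ over it.

## A. Proof of Theorem 1

We have $1/\log r\le LI=O(1)$. By (2), $K\ge r^{2/3}$ and $\log n=r^{o(1)}$. We condition on the types. With high probability, each row cluster meets each $F_h$, and each column cluster meets each $G_h$, in $1+o(1)$ times the expected number of objects. We assume this holds.

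### A.1. Tools

We use three published estimates.

* **Kolmogorov's exponential bounds** (Stout, 1974, Section 5.2). Let $S$ be a sum of independent centered variables bounded by $\delta_0$, with total variance $1+o(1)$. If $x\to\infty$ and $x\delta_0\to0$, then $\Pr(S\ge x)=e^{-(1+o(1))x^2/2}$ and $\mathbb Ee^{xS}\le e^{(1+o(1))x^2/2}$.

* **Latała (2005).** Let $\Xi$ have independent centered entries. Suppose their variances sum to at most $v_{\rm r}$ in each row and at most $v_{\rm c}$ in each column. Then
$$\mathbb E\|\Xi\|\le C\Big(\sqrt{v_{\rm r}}+\sqrt{v_{\rm c}}+\Big(\sum_{ij}\mathbb E\Xi_{ij}^4\Big)^{1/4}\Big).$$

* **Cai et al. (2022, Theorem 3.5).** If also $|\Xi_{ij}|\le2$ and both dimensions are at most $n$, then
$$\mathbb E\|\Xi\Xi^\top-\mathbb E\Xi\Xi^\top\|\le C\big(\sqrt{v_{\rm c}v_{\rm r}}+v_{\rm c}+\sqrt{v_{\rm r}\log n}+\log n\big).$$

**Lemma 4.** *Fix $Y^*$. Let $V_1,V_1',\dots,V_t,V_t'$, with $t\le n$, be the sums of $W$ over $2t$ disjoint sets of entries, each of size $O(1/I)$. Put $v=\sum_s\mathbb EV_s^2\,\mathbb EV_s'^2$. With probability at least $1-n^{-10}$,*
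$$\Big|\sum_s\big(V_sV_s'-\mathbb EV_s\,\mathbb EV_s'\big)\Big|\le(1+\sqrt v)\log^4n.$$

*Proof.* Each sum has bounded mean and variance. By Bernstein's inequality, it is $O(\log n)$ except with probability $n^{-20}$. Always $|V_sV_s'|=O(n^2)$, so truncating the products at $C\log^2n$ changes their total mean by $o(1)$. Apply Bernstein's inequality to the independent truncated products. ∎

To bound $v$, note that by (1) a sum of $m=O(1/I)$ entries has second moment $O(mI)$.

### A.2. The pattern

Let $g_p=(\sqrt r/m_1)\sum_q|D_q\cap G_1|B_{pq}$. These are independent sums of random signs with coefficients $(1+o(1))/\sqrt r$. Put $\theta=b/(1+\lambda)$. The quantities $a^2$, $(b-a)^2$ and $\theta^2$ are all $\Theta(\log Q)$.

With high probability, $B$ has the following properties.

* **(A1)** $\|B\|\le3\sqrt r$ and $\max_p|g_p|\le2\sqrt{\log r}$. Uniformly over $p\ne p'$, the average of $B_{pq}B_{p'q}$ over $q$ is $o(1)$. The same holds with weights proportional to $|D_q\cap G_2|$ or to $|D_q\cap G_3|$.
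* **(A2)** At most $r^{\beta+o(1)}$ indices $p$ have $g_p\ge\gamma-1$. For all $q\ne q'$, at least $r^{\beta-o(1)}$ indices $p$ have $g_p\ge\gamma+1$ and $B_{pq}\ne B_{pq'}$.
* **(A3)** $r^{-1}\sum_pe^{\theta\sqrt\lambda g_p}\le e^{\theta^2\lambda/2}Q^{o(1)}$.

The norm bound is standard. The rest of (A1), the first part of (A2), and (A3) follow from the inequalities of Hoeffding and Markov.

For the second part of (A2), remove the terms $q,q'$ from $g_p$. By Kolmogorov's bound, the remainder exceeds $\gamma+2$ with probability $r^{\beta-1-o(1)}$. This event is independent of $\{B_{pq}\ne B_{pq'}\}$. A Chernoff bound over $p$ and a union bound over $q,q'$ give the claim.

Fix such a $B$. Call $p$ *extreme* if $g_p\ge\gamma-1$.

### A.3. Step 1

For $i\in C_p$, (1) shows that $S_i$ has mean $\sqrt\lambda g_p$ and variance $1-I+Jg_p/(I\sqrt r)=1+o(1)$. Its centered summands are at most $2/\sqrt{\lambda r}$ in absolute value. Define
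$$\delta=e^{-b^2/(2(1+\lambda))},\qquad\varrho=e^{-(b-a)^2/2}.$$
Since $4\lambda(1+\lambda)\le(1+2\lambda)^2$ and $8\lambda\le(1+2\lambda)^2$, we have $\delta\ge r^{\beta-1}$ and $\varrho\ge r^{-1/8}$.

Use $\Pr(S_i\ge b)\le e^{-\theta b}\,\mathbb Ee^{\theta S_i}$, then (A3), then Markov's inequality. With high probability,
$$|T|\le N:=\delta n_1Q^{o(1)},\tag{5}$$
where we may take $\delta n_1\le N\le n_1$. Thus $N\ge Kr^\beta\ge r^{1+\eta}$ and $NI\ge r^{\eta-o(1)}$.

If $p$ is extreme, the rows of $C_p$ enter $T$ independently, each with probability at least $\varrho Q^{-o(1)}$. With high probability, all extreme $p$ therefore satisfy
$$|T\cap C_p|\ge K\varrho Q^{-o(1)}\ge2Kr^{-1/7}.\tag{6}$$

Direct calculation gives $\varrho^2/\delta=e^{a^2/(1+2\lambda)}$, and
$$\frac{a^2}{(1+2\lambda)\log Q}=\frac{1-\beta}{\lambda^*/\lambda+2\lambda^*}=\frac{1-2k-\eta}{\frac{1-3k}{(1+\epsilon)(1-2\eta)}+k+o(1)}.$$
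At $\eta=0$, and without the $o(1)$ term, the numerator exceeds the denominator by $(1-3k)\epsilon/(1+\epsilon)\ge2\epsilon^2$. We can therefore fix a small $\eta>0$ and $c>0$, depending only on $\epsilon$, such that
$$\varrho^2/\delta\ge Q^{1+c}.\tag{7}$$

### A.4. Step 2

Condition on the labels in the columns $G_1$. Let $Y$ and $\Xi$ be the restrictions of $Y^*$ and $W-IY^*$ to $T\times G_2$. The matrix $Z^*=YY^\top/m_2$ is feasible for (3). Deleting the diagonal of a matrix at most doubles its norm, and $\mathbb E\Xi\Xi^\top$ is diagonal. Hence
$$\|M-Z^*\|\le1+\frac{4\|\Xi Y^\top\|}{m_2I}+\frac{2\|\Xi\Xi^\top-\mathbb E\Xi\Xi^\top\|}{m_2I^2}.$$
Put $\tau_0=I^{-1}\sqrt{N/n}$. Apply the bound of Cai et al. with $v_{\rm c}=2NI\ge\log n$ and $v_{\rm r}=2nI$. It shows that the last term has expectation $O(\tau_0)$.

For the middle term, let $V$ have as its columns the normalized indicators of the sets $D_q\cap G_2$. Then $Y=YVV^\top$, and $\|Y\|=O(\sqrt{Kn})$ by (A1). The entries of $\Xi V$ are independent and centered. Their variances are at most $2I$, and their fourth moments are $O(I^2+I/L)=O(I^2\log r)$.

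Since $N\ge r\log r$, Latała's bound gives $\mathbb E\|\Xi V\|=O(\sqrt{NI})$. The middle term thus has expectation $O(\tau_0\sqrt{KI})=O(\tau_0)$.

With high probability, therefore, $\|M-Z^*\|\le\tau:=1+\tau_0\log Q$. The computed solution then satisfies $\|Z-Z^*\|\le3\tau$. By (5) and (7),
$$\frac{\tau_0}{K\varrho}=\frac{\sqrt{\delta\kappa}}{LI\varrho}\,Q^{o(1)}\le\frac{\sqrt{\delta Q}}{\varrho}\,Q^{o(1)}\le Q^{-c/2+o(1)}.$$

Fix an extreme $p$, and put $C=T\cap C_p$ and $s=|C|$. By (6), $\tau=o(s)$. Write $Z_{ii'}=\langle z_i,z_{i'}\rangle$ with unit vectors $z_i$, and let $\bar z$ be their average over $C$.

Since $Z^*=1$ on $C\times C$, we have $\|\bar z\|^2\ge1-3\tau/s$. The average of $\|z_i-\bar z\|^2$ over $C$ equals $1-\|\bar z\|^2$. So some $i\in C$ has $\|z_i-\bar z\|\le1/8$.

The vector $(\langle z_{i'},\bar z\rangle)_{i'\in T}=Z\mathbf 1_C/s$ lies within Euclidean distance $3\tau/\sqrt s$ of $Z^*\mathbf 1_C/s$. By (A1), the latter vector equals $1$ on $C$ and is $o(1)$ elsewhere. The two differ by $1/8$ or more in at most $(24\tau)^2/s=o(s)$ coordinates. Consequently
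$$|U_i\,\triangle\,(T\cap C_p)|=o(|T\cap C_p|).\tag{8}$$

### A.5. Steps 3–6

The candidates are independent of the labels in the columns $G_3$. Fix a row $i$ and a candidate $U$ of admissible size. Apply Lemma 4 to the pairs
$$\Big(W_{ij},\ \sum_{i'\in U\setminus\{i\}}W_{i'j}\Big),\qquad j\in G_3.$$
Here $v=O(n|U|I^2)$, while $m_3|U|I^2\ge r^{1-1/3-1/7-o(1)}$. By (A1) and a union bound,
$$R_i(U)=|U\cap C_{\sigma_i}|/|U|+o(1)$$
for all $i$ and $U$. Every recorded set is therefore exactly a row cluster. By (6) and (8), every extreme cluster is recorded.

Let $\mathcal P$ be the set of $p$ for which the average of $S_i$ over $C_p\cap F_1$ is at least $a$. By Bernstein's inequality, this average is $\sqrt\lambda(g_p+o(1))$ for all $p$. Hence
$$\{p:g_p\ge\gamma+1\}\subseteq\mathcal P\subseteq\{p:g_p\ge\gamma-1\}.$$
So Step 4 keeps exactly the clusters in $\mathcal P$, and $t=r^{\beta+o(1)}$ by (A2).

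Given $B$ and the types, $\mathcal P$ depends only on the labels in the rows $F_1$. Define $x_j$ from $\mathcal P$ and the true clusters. With high probability these are the vectors the algorithm computes. Condition only on the labels in $F_1$, and apply Lemma 4 to the rows in $F_2$. Here $v=O(t(KI)^2)$ and $t(KI)^2\ge r^{\eta-o(1)}$. So for all $j\ne j'$,
$$\Big|\langle x_j,x_{j'}\rangle-\sum_{p\in\mathcal P}B_{p\sigma_j}B_{p\sigma_{j'}}\Big|\le t\,r^{-\eta/3}.$$
The sum equals $t$ if $\sigma_j=\sigma_{j'}$. Otherwise it is at most $t(1-r^{-o(1)})$, by (A2). Thus Step 4 finds the column clusters exactly.

Define $y_i$ from the true column clusters. Lemma 4 and (A1) give $\langle y_i,y_{i'}\rangle/r=\mathbf 1\{\sigma_i=\sigma_{i'}\}+o(1)$ for all $i\ne i'$, so Step 5 is correct. Finally, $KLI\gg\log n$, so by Bernstein's inequality every block sum has the correct sign. ∎

## B. Proof of Theorem 2

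We first construct a dual certificate by resampling types. We then bound its norm by a recursion over trees. Finally we show that the recursion is stable for a random pattern.

### B.1. Notation

Symbols introduced in Section 5 and Appendix A are now reused. Let $\Omega_1$ and $\Omega_2$ be disjoint copies of $[r]$, holding the row and column types, and let $\Omega=\Omega_1\cup\Omega_2$. For a side $s\in\{1,2\}$, let $\bar s$ be the other side. For a family of vectors $(x_p)$, write $\|x\|_s^2=\sum_{p\in\Omega_s}\|x_p\|^2$.

For $p,q$ on opposite sides, $B(p,q)=B(q,p)$ denotes the corresponding entry of $B$. Let $A$ be the symmetric matrix on $\Omega$ with $A_{pq}=B(p,q)/\sqrt r$ across sides and $A_{pq}=0$ within a side. Set
$$d=\lfloor r^{\epsilon/10}\rfloor,\qquad\delta=\epsilon/1000,\qquad\lambda_1=(1-\epsilon/2)\lambda^*,\qquad\lambda_2=\lambda_1/\kappa.$$
For $p\in\Omega_s$, define
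$$g_p=(A\mathbf 1)_p,\qquad a_p=\sqrt{\lambda_s}\,g_p,\qquad\phi_p=\Big(1-\frac{\epsilon|a_p|}{100}\Big)_+,\qquad\rho_p=Q^\delta e^{a_p^2/2}.$$
Call $p$ *hot* if $a_p^2>\delta\log Q$, and *cold* otherwise. Let $H$ be the set of hot types. Call $B$ *typical* if
$$\|A\|\le3,\qquad\max_pg_p^2\le(2+\tfrac\epsilon2)\log r,\qquad\frac1r\sum_pe^{2a_p^2}\le\log Q,\qquad\|A_{H\times H}\|\le\frac1Q.$$

**Lemma 5.** *With high probability, $B$ is typical.*

*Proof.* The first two conditions follow from the standard norm bound and Hoeffding's inequality. For the third, $\lambda_1\le1/5$ for large $n$, so $\mathbb Ee^{2a_p^2}\le(1-4\lambda_1)^{-1/2}\le3$. Now apply Markov's inequality.

For the fourth, suppose first that $\kappa\ge1/\delta$. The second condition gives $a_q^2\le(\log Q)/\kappa$ on $\Omega_2$. So no column type is hot, and $A_{H\times H}=0$.

Otherwise $Q=O(\log^2r)$. Hot types have $g_p^2>2\delta\log r$, so $|H|\le h:=\lceil r^{1-\delta/2}\rceil$ with high probability. A fixed $h\times h$ submatrix of $B$ has norm above $C(\sqrt h+x)$ with probability at most $2e^{-x^2}$. By a union bound, all such submatrices have norm $O(\sqrt{h\log r})=o(\sqrt r/Q)$. ∎

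Put $\bar\rho=Q^{2\delta}$ and $R=Q^{1/2-\epsilon/8+\delta}$. For typical $B$ we have $a_p^2\le(1-\epsilon/4)\log Q$, and hence
$$\max_p\rho_p\le R,\qquad\max_{p\notin H}\rho_p\le\bar\rho,\qquad\frac1r\sum_p\rho_p^4\le\bar\rho^4.\tag{9}$$
Since $\lambda_1\lambda_2\le(\log Q)^2/Q$, we also have
$$\sqrt{\lambda_1\lambda_2}\,R\,\bar\rho^2\to0.\tag{10}$$
This is where the exact value of $\lambda^*$ is used.

In B.2 and B.3, $B$ is fixed and typical, and expectations are conditional on it.

### B.2. A resampling expansion

View each entry as an edge $e=xy$ between two objects, and write $B_e=B(\sigma_x,\sigma_y)$. We will write $\mathbb E[fX_{\sigma_u\sigma_v}]$ as a sum of terms. Each term is an average over types of a coefficient times the integral of $f$ against a product of signed measures on $\mathcal L$, one for each edge. An edge is in one of three states:

* *intact*, with measure $(1+B_ew)\pi$;
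* *cut*, with measure $w\pi$;
* *settled*, with measure $\psi_e(1+B_ew)\pi$, where $\psi_e=(w-IB_e)/(1-I)$.

Initially all edges are intact, the coefficient is $X_{\sigma_u\sigma_v}$, and a queue holds the two *roots* $u,v$. While the queue is nonempty, remove its first object $x$ and perform the following two operations.

**Resample.** Rename $\sigma_x$ as $\sigma'_x$ throughout the term, and let $\sigma_x$ be a new uniform type. If $x$ is a root, multiply the coefficient by $\omega_x=\phi_{\sigma_x}/\mathbb E\phi_{\sigma_x}$.

Otherwise $x$ has a parent $y$, and the edge $e=xy$ is cut. Declare this edge settled, and multiply the coefficient by
$$\omega_x=\phi_{\sigma_x}\Big/\Big(\frac2r\sum_{q:\,B(q,\sigma_y)=B_e}\phi_q\Big).$$
As a function of $\sigma_x$, this is a probability density under which $B_e$ is a fair sign. Moreover,
$$\frac12\sum_{b=\pm1}\frac{(w-Ib)(1+bw)}{1-I}=w.$$
In both cases, averaging over the new $\sigma_x$ shows that the term is unchanged.

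**Expand.** The intact edges at $x$ now involve $\sigma_x'$. For each such edge $e=xy$, substitute
$$\big(1+B(\sigma'_x,\sigma_y)w\big)\pi=(1+B_ew)\pi+\big(B(\sigma'_x,\sigma_y)-B(\sigma_x,\sigma_y)\big)w\pi,$$
and multiply out. Where the second summand is chosen, $e$ becomes cut and is oriented $x\to y$, and the difference joins the coefficient. If $y$ has never been in the queue, it is appended with parent $x$. Objects are appended in a fixed order.

Each object is processed at most once, so the expansion is finite. Call a final term a *history* $\mathfrak h$. Its settled edges form a forest $F$ with roots $u,v$. Let $\ell$ be the number of its cut edges, and let $\alpha$ be the set of its non-intact edges. An edge $e=(x\to y)$ in $\alpha$ carries the factor
$$b_e=B(\sigma'_x,\hat\sigma_y)-B(\sigma_x,\hat\sigma_y).$$
Here $\hat\sigma_y=\sigma'_y$ if $y$ was processed after $x$, which holds for all edges of $F$. Otherwise $\hat\sigma_y=\sigma_y$.

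By (4), $\mu$ and $\nu$ have the same support, so we may take densities with respect to the intact measures. We obtain $\mathbb E[fX_{\sigma_u\sigma_v}]=\sum_{\mathfrak h}\mathbb E[f\Psi_{\mathfrak h}]$, where
$$\Psi_{\mathfrak h}=\prod_{x\text{ processed}}\omega_x\ \prod_{e\in F}\psi_e(\Lambda_e)\ \prod_{e\in\alpha\setminus F}\frac{W_e}{1+B_eW_e}\ \cdot\ \mathbb E_{\sigma'}\Big[X_{\sigma'_u\sigma'_v}\prod_{e\in\alpha}b_e\Big].$$

Given $\sigma$, the factors that involve labels are independent and centered. Thus histories with different sets $\alpha$ are orthogonal, and histories with $|\alpha|>d$ are orthogonal to $f$. The set $\alpha$ determines $\ell$. The history is then determined by its oriented cut edges, for which there are at most $(2d)^\ell$ choices. By Cauchy–Schwarz,
$$\mathbb E[fX_{\sigma_u\sigma_v}]^2\le\mathbb E[f^2]\cdot\Sigma,\qquad\Sigma:=\sum_{\mathfrak h:\,|\alpha|\le d}(2d)^\ell\,\mathbb E\Psi_{\mathfrak h}^2.\tag{11}$$

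On each side, the average of $1-\phi_q$ is at most $0.03\epsilon$, because $\|g\|_s\le3\sqrt r$. Each row and column of $B$ has a fraction $1/2+o(1)$ of each sign. Together with (1), these facts give
$$\omega_x\le(1+\tfrac\epsilon{10})\phi_{\sigma_x},\qquad\mathbb E[\psi_e^2\mid\sigma]\le\frac{I+JB_e}{(1-I)^2},\qquad\mathbb E\Big[\frac{W_e^2}{(1+B_eW_e)^2}\,\Big|\,\sigma\Big]\le\chi.\tag{12}$$

### B.3. Reduction to a recursion

**Removing the cut edges.** Let $\xi^1,\dots,\xi^d$ be independent uniform sign vectors on $\Omega$. Define
$$\zeta_p=r^{-\epsilon/2}\big(\xi^1_p,(A\xi^1)_p,\dots,\xi^d_p,(A\xi^d)_p\big)\in\mathbb R^{2d}.$$
For each $i\le d$,
$$B(p,q)=r^{1/2+\epsilon}\,\mathbb E_\xi[\zeta_{p,2i-1}\,\zeta_{q,2i}].$$
List the cut edges in a fixed order. Apply this identity, with index $i$, to both terms of $b_e$ for the $i$-th cut edge.

Each of the resulting $2^\ell$ products consists of the forest factors and $2\ell$ *marks*. A mark at an object $x$ is one coordinate of $\zeta_{\sigma'_x}$ or of $\zeta_{\sigma_x}$. The marked forest determines both the history and the chosen terms.

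Use Cauchy–Schwarz on the $2^\ell$ products, and use Jensen's inequality to move $\mathbb E_\xi$ outside the square. By (11) and (12), each cut edge costs a factor of at most
$$2d\cdot\chi\cdot2\cdot r^{1+2\epsilon}\le1.$$
The inequality follows from (4) and $rI\le r^2/n\le r^{-4\epsilon}$. It remains to sum over marked forests with at most $d$ edges and $2d$ marks.

**Values of trees.** For a marked tree $T$ with root $x$, let $T_y$ be the subtree at a child $y$. For $p$ on the side of $x$, define
$$\mathrm{val}_T(p)=\phi_{\sigma_x}\cdot\big(\text{product of the marks at }x\text{, with }\sigma'_x=p\big)\cdot\prod_{y\text{ child of }x}\Big[(A\,\mathrm{val}_{T_y})_p-(A\,\mathrm{val}_{T_y})_{\sigma_x}\Big].$$
Consider the product of $X_{\sigma'_u\sigma'_v}$, the marks, the factors $\phi_{\sigma_x}$, and the factors $b_e$ for $e\in F$. Its average over $\sigma'$ is
$$r^{-|F|/2-2}\sum_{p,q}X_{pq}\,\mathrm{val}_{T_u}(p)\,\mathrm{val}_{T_v}(q).\tag{13}$$

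Call an object of the forest *bare* if it is not $u$ or $v$ and has neither children nor marks. For a bare $y$, redefine $\mathrm{val}_{T_y}=1$ in place of $\phi_{\sigma_y}$. This can only increase the absolute value of (13), which then no longer depends on $\sigma_y$.

Let $y$ be an object whose parent is on side $s$. In the sum of squares it contributes four factors:

* at most $n_{\bar s}$ choices for its identity;
* $(1+\epsilon/10)^2$ from $\omega_y$;
* $\mathbb E[\psi_e^2\mid\sigma]$ for the edge to its parent;
* $1/r$ from (13).

Their product is at most $4\lambda_s$. If $y$ is bare, we first average over $\sigma_y$. Then $B_e$ averages to $o(1)$, and the product is at most $\lambda_s$, because $LI\le(1-\epsilon)\lambda^*$.

**The recursion.** For $y$ in a Hilbert space, let $\mathsf E(y)=\bigoplus_{j\ge1}y^{\otimes j}/\sqrt{j!}$. Start from $h^0=0$, and for $p\in\Omega_s$ define
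$$\begin{aligned}m^t_p&=\bigoplus_{\sigma\in\Omega_s}\frac{\phi_\sigma}{\sqrt r}\ \mathsf E\Big((a_p-a_\sigma)\oplus(h^t_p-h^t_\sigma)\oplus\zeta_p\oplus\zeta_\sigma\Big),\\ h^{t+1}_p&=2\sqrt{\lambda_s}\sum_qA_{pq}\,m^t_q.\end{aligned}\tag{14}$$
The four summands inside $\mathsf E$ generate bare children, other children, and the two kinds of marks.

By induction, a coordinate of $m_p^d$ is indexed by three things: a marked tree shape, an ordering of the $j_x$ children and marks at each vertex $x$, and a type $\sigma_x$ for each non-bare vertex. All nontrivial trees with at most $d$ edges occur. The coordinate equals $\mathrm{val}_T(p)$ times the square root of the product of the following weights:

* $1/(r\,j_x!)$ for each non-bare vertex $x$;
* $\lambda_s$ for each bare child, and $4\lambda_s$ for each other child, of a vertex on side $s$.

A marked tree on actual objects has exactly $\prod_xj_x!$ such orderings. So these weights account for the sum over forests and the average over $\sigma$.

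Let $\bar m_p$ be the restriction of $m^d_p$ to trees with at most $d$ edges and $2d$ marks. Append to it the coordinates $(\phi_\sigma/\sqrt r)_{\sigma\in\Omega_s}$ for the trivial tree. The two roots contribute $(1+\epsilon/10)^4\le2$, so
$$\Sigma\le\frac2{r^4}\,\mathbb E_\xi\Big\|\sum_{p,q}X_{pq}\,\bar m_p\otimes\bar m_q\Big\|^2\le\frac{2\|X\|^2}{r^2}\,\mathbb E_\xi\mathcal M^2,\qquad\mathcal M:=\frac1r\sum_{p\in\Omega}\|\bar m_p\|^2.\tag{15}$$
There are $r^{O(d)}$ ordered marked shapes of this size. Each edge or mark multiplies the bound on $|\mathrm{val}|$ by at most $2\sqrt r$. So always
$$\mathcal M\le r^{O(d)}.\tag{16}$$

### B.4. Stability of the recursion

**Proposition 6.** *There is a set $\mathcal B$ of typical patterns with $\Pr(B\in\mathcal B)\to1$ such that*
$$\Pr_{B,\xi}\big(B\in\mathcal B\text{ and }\|m^d_p\|>\rho_p\text{ for some }p\big)\le\exp(-r^{\epsilon/5}/3).$$

*Proof.* Modify (14) by projecting $h_p^t$ and $h_\sigma^t$ onto the unit ball wherever they appear inside $\mathsf E$. We will show that $\|h_o^t\|\le1$ for every type $o$ and all $t\le d$. The projections then have no effect, and (18) below gives the claim.

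Fix $o$, and let $A^\circ$ be $A$ with row and column $o$ set to zero. We compare three versions of the modified recursion:

* $m$ uses $A$;
* $m^\circ$ uses $A^\circ$, with $a,\phi,\zeta$ recomputed from $A^\circ$;
* $m^{\circ\circ}$ is the same as $m^\circ$, but with $\zeta=0$.

The last two are independent of the signs $(A_{oq})_q$.

**Probabilistic input.** For Hilbert space vectors $v_q$ independent of these signs, Pinelis (1994, Theorem 3.5) gives
$$\Pr\Big(\Big\|\sum_qA_{oq}v_q\Big\|>x\Big(\frac1r\sum_q\|v_q\|^2\Big)^{1/2}\Big)\le2e^{-x^2/2},\tag{17}$$
where $q$ ranges over the side opposite to $o$.

Apply (17) to $m^{\circ\circ}$ with $x=3\sqrt{\log r}$, for all $o$ and $t\le d$. Let $\mathcal B$ be the set of typical patterns for which none of these deviations occurs. Then $\Pr(B\in\mathcal B)\to1$.

Apply (17) also to $m^\circ-m^{\circ\circ}$ with $x=r^{\epsilon/10}$, and require $|(A\xi^i)_p|\le r^{\epsilon/10}$ for all $i,p$. These further bounds fail with total probability $O(rd)\exp(-r^{\epsilon/5}/2)$.

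Assume that all these bounds hold. The rest of the proof is deterministic. In all three versions, $\|\zeta_p\|\le r^{-\epsilon/3}$.

**Local estimates.** We have $\|\mathsf E(y)\|\le\|y\|e^{\|y\|^2/2}$, and the derivative of $\mathsf E$ at $y$ has norm at most $(1+\|y\|)e^{\|y\|^2/2}$. Whenever $\phi_\sigma>0$, the argument of $\mathsf E$ has norm at most $|a_p|+O(1)$. On a ball of that radius both bounds are $o(\rho_p)$, because $|a_p|\le\sqrt{\log Q}$. In every version, therefore,
$$\|m_p^t\|\le\rho_p.\tag{18}$$

Let $m,\tilde m$ now denote two of the versions at the same time $t$. Put $\Delta_o=1$, and for $p\ne o$ put
$$\Delta_p=|a_p-\tilde a_p|+\|\zeta_p-\tilde\zeta_p\|+\|h_p-\tilde h_p\|.$$
For $p\ne o$ we have $|a_p-\tilde a_p|\le1$. The projection and the map $a_\sigma\mapsto\phi_\sigma$ are 1-Lipschitz. Use the derivative bound on the summands $\sigma\ne o$ in (14), and the size bound on the summand $\sigma=o$. This gives
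$$\|m_p-\tilde m_p\|\le\rho_p\big(\Delta_p+\|\Delta\|_s/\sqrt r\big),\qquad p\in\Omega_s\setminus\{o\}.\tag{19}$$

**Propagation of differences.** Define $z^0=0$ and
$$z_p^{t+1}=2\sqrt{\lambda_s}\sum_qA^\circ_{pq}(m_q^t-\tilde m_q^t),\qquad p\in\Omega_s.$$
Suppose that for some $\beta_1,\beta_2$ and all $t\le d$,
$$\Delta_p\le\|z_p^t\|+\beta_s/\sqrt r,\qquad p\in\Omega_s\setminus\{o\},$$
where $\beta_s\ge1$ on the side of $o$. Put $U_s=\beta_s+\max_{t\le d}\|z^t\|_s$. Then $\|\Delta\|_s\le2U_s$, and (19) becomes
$$\|m_p^t-\tilde m_p^t\|\le\rho_p\big(\|z_p^t\|+3U_s/\sqrt r\big).\tag{20}$$

Let $V_s\le U_s$ be the maximum over $t\le d$ of the $\ell^2$ norm of $z^t$ on $H\cap\Omega_s$. Consider $m^t-\tilde m^t$ on $\Omega_s\setminus\{o\}$. By (9) and (20), its $\ell^2$ norm is at most $4\bar\rho U_s$ on the cold types and at most $RV_s+3\bar\rho U_s$ on the hot types.

Since $\|A^\circ\|\le3$ and $\|A^\circ_{H\times H}\|\le1/Q\le1/R$, it follows that
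$$V_s\le C\bar\rho\sqrt{\lambda_s}\,U_{\bar s}.$$
So the large factor $R$ cannot act in two consecutive steps. Let $N_s$ be the maximum over $t\le d$ of the $\ell^2$ norm of $m^t-\tilde m^t$ on $\Omega_s\setminus\{o\}$. Then
$$N_s\le C\bar\rho\big(U_s+R\sqrt{\lambda_s}\,U_{\bar s}\big).\tag{21}$$
Consequently
$$U_s\le\beta_s+6\sqrt{\lambda_s}N_{\bar s}\le\beta_s+C\bar\rho\sqrt{\lambda_s}\,U_{\bar s}+C\bar\rho R\sqrt{\lambda_1\lambda_2}\,U_s.$$
By (10), the last term can be absorbed into the left side. Substituting the same inequality for $U_{\bar s}$ and using (10) again gives
$$U_s\le C\big(\beta_s+\bar\rho\sqrt{\lambda_s}\,\beta_{\bar s}\big).\tag{22}$$

**The field at $o$.** From now on, $s$ is the side of $o$. Write
$$\tfrac12h_o^{t+1}=\sqrt{\lambda_s}\sum_qA_{oq}(m_q-m_q^\circ)+\sqrt{\lambda_s}\sum_qA_{oq}(m^\circ_q-m_q^{\circ\circ})+\sqrt{\lambda_s}\sum_qA_{oq}m_q^{\circ\circ}.$$
We show that each of the three terms has norm $o(1)$.

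*First term.* Compare $m$ with $m^\circ$. For $q\in\Omega_{\bar s}$, deleting $o$ changes $a_q$ by $\sqrt{\lambda_{\bar s}/r}$ and changes $\zeta_q$ by at most $r^{-\epsilon/3}/\sqrt r$. It also removes from $h_q$ a summand of norm at most $2R\sqrt{\lambda_{\bar s}/r}$. It has no direct effect on $\Omega_s\setminus\{o\}$. So we may take
$$\beta_s=1,\qquad\beta_{\bar s}=3R\sqrt{\lambda_{\bar s}}+r^{-\epsilon/3}.$$
By (22), $U_{\bar s}=O(\beta_{\bar s})$. By (20), (9) and Cauchy–Schwarz, the first term has norm at most
$$4\bar\rho\sqrt{\lambda_s}\,U_{\bar s}=O\big(\bar\rho R\sqrt{\lambda_1\lambda_2}+\bar\rho\,r^{-\epsilon/3}\big)=o(1).$$

*Second term.* Compare $m^\circ$ with $m^{\circ\circ}$. Here we may take $\beta_1=\beta_2=r^{1/2-\epsilon/3}$. By (21), (22) and (10),
$$\sqrt{\lambda_s}\,N_{\bar s}=O(\bar\rho^2r^{1/2-\epsilon/3}).$$
By the bound obtained from (17), the second term has norm $O(\bar\rho^2r^{\epsilon/10-\epsilon/3})=o(1)$.

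*Third term.* Put $e_q=|a_q^\circ|+\|h_q^{\circ\circ}\|$. By (18), (9) and $\|A^\circ\|\le3$, we have $\|e\|_{\bar s}\le9\bar\rho\sqrt{\lambda_{\bar s}r}$. The size bound on $\mathsf E$ gives
$$\|m_q^{\circ\circ}\|\le\rho_q\min\big\{1,\ e_q+\|e\|_{\bar s}/\sqrt r\big\}.$$
Now use Cauchy–Schwarz, (9), and $\min\{1,x\}^4\le x^2$. We obtain
$$\frac1r\|m^{\circ\circ}\|_{\bar s}^2\le18\bar\rho^3\sqrt{\lambda_{\bar s}}.$$
Since $B\in\mathcal B$, the squared norm of the third term is at most
$$C\bar\rho^3\lambda_s\sqrt{\lambda_{\bar s}}\,\log r\le C\bar\rho^3(\lambda_1\log r)\sqrt{\lambda_2}=o(1).$$
The last step uses $\lambda_1\log r\le\log Q$ and $\lambda_2\le(\log Q)/\sqrt Q$.

All three bounds are uniform in $o$ and $t$. This proves the proposition. ∎

### B.5. Conclusion

If $B\in\mathcal B$ and $\|m_p^d\|\le\rho_p$ for all $p$, then $\mathcal M\le4\bar\rho^2$ by (9). Proposition 6 and (16) therefore give
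$$\mathbb E_{B,\xi}\big[\mathbf 1_{\mathcal B}\,\mathcal M^2\big]\le16\bar\rho^4+r^{O(d)}\exp(-r^{\epsilon/5}/3)\le17Q^{\epsilon/125}.$$
By Markov's inequality, $2\,\mathbb E_\xi\mathcal M^2\le Q^{\epsilon/50}$ with high probability over $B$. This event does not depend on $u$, $v$, $X$ or $f$. Combining it with (11) and (15) proves Theorem 2. ∎
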